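# On the Saturation of Expressibility in Quantum Circuit Learning with Real Rotations

Claude

*Autonomous unpublished manuscript*

The KL-expressibility of a hardware-efficient ansatz levels off as the circuit gets deeper. With $R_Y$ rotations only, the level was measured to be about 0.2 on six qubits and was attributed to the absence of complex phases. The leveling itself has been explained by the saturation of the VC dimension. We ask at what value, and at what depth, the $R_Y$ ansatz saturates. We take uniformly random angles and a fixed layer of controlled-Z gates on all edges of a connected coupling graph with $n$ qubits. If some qubit has three neighbors with distinct neighborhoods, we prove that the value is $(1+\gamma-\ln\pi)/2=0.2162\ldots$, up to an error exponentially small in $n$. On chains and rings the value is unbounded. It grows as $\frac12\ln n$ on chains and even rings, and as $\frac14\ln n$ on odd rings. A doubling rule gives the limiting fidelity distribution on all remaining connected graphs. On chains and rings, we also prove that the hypothesis set stops changing by depth $6n$, while the expressibility reaches its limit at a depth between order $n^2/\ln^2n$ and order $n^2\ln n$. For these circuits, the saturation of the VC dimension therefore does not explain the saturation of expressibility.

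CCS Concepts: • **Computing methodologies** → **Machine learning**

Additional Key Words and Phrases: Expressibility, hardware-efficient ansatz, VC dimension, free fermions

## 1 INTRODUCTION

### 1.1 Background

Quantum circuit learning fits data with the measurement statistics of a parametrized circuit [1]. A common way to compare circuits is the KL-expressibility [2]. One prepares two states with random parameters and computes the Kullback–Leibler divergence between the distribution of their fidelity and the corresponding distribution for Haar-random states. A smaller value indicates a more expressive circuit.

Chen et al. [3] simulated this quantity for the hardware-efficient ansatz (HEA) with controlled-Z entanglers, and found that it saturates with depth. They proposed to explain this by the saturation of their upper bound on the Vapnik–Chervonenkis (VC) dimension, which occurs once the light cone covers the device. One of their curves stands apart. With $R_Y$ rotations only, the divergence on six qubits stops at 0.2 [3, Figure 5(b)]. They ascribed this gap to the missing complex phases.

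These explanations make two predictions. If real amplitudes are the only obstacle, the plateau should approach a constant that does not depend on the wiring. If the VC dimension governs saturation, the plateau should be reached when the hypothesis set stops growing.

### 1.2 Our Results

We test both predictions for the $R_Y$ ansatz.

The first prediction holds on every *branched* coupling graph, meaning that some vertex has three neighbors with distinct neighborhoods (Theorem 1). It fails on chains and rings, the two layouts studied in [3]. There the plateau diverges logarithmically, and on a ring its leading coefficient depends on the parity of $n$ (Theorem 2). Every other connected graph arises from a chain or ring by duplicating vertices, and we determine the effect of a duplication exactly (Proposition 3).

The second prediction fails on chains and rings. The hypothesis set is complete at linear depth, but the KL-expressibility saturates at depth $n^{2+o(1)}$ (Theorem 4 and Corollary 5).

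### 1.3 Related Works

Sim et al. [2] introduce the KL-expressibility, and Nakaji and Yamamoto [4] compute the related frame potentials for layered ansatzes. Haug et al. [5] find numerically that the $R_Y$–CZ chain has roughly $n^2$ independent parameters, and suggest that it may be classically simulable. Zang et al. [6] describe how fixed gates enter the dynamical Lie algebra. Lie algebras generated by Pauli strings are classified by Aguilar et al. [7], and the free-fermion cases are characterized by Chapman and Flammia [8]. We use the underlying orbit theorem of Brown–Humphries and Janssen, in the form given by Seven [9]. These works identify groups, and do not evaluate the KL-expressibility.

Products of Beta variables are known to describe characteristic polynomials of random matrices [10, 11] and Haar-random fermionic Gaussian states [12]. We claim no novelty for such laws or for the Jordan–Wigner transformation.

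The closest work on depth is by Lami [13], who studies the output probabilities of Haar-random Gaussian states and of random matchgate circuits. That work proves that anticoncentration requires depth of order at least $n^2/\ln^2n$. It also argues, with numerical support, that the mean log-probability relaxes on the scale $n^2$. Anticoncentration is a moment condition and can fail because of rare events, so its failure does not bound the KL divergence. We prove both a lower and an upper bound on the saturation depth of the divergence itself, and we know of no earlier proof of either.

Our normal approximation follows the eigenfunction method of Meckes [14]. Our upper bound on depth adapts Oliveira's coupling for Kac's walk [15].

### 1.4 Organization

Section 2 defines the ansatz and rewrites it as a random walk on a compact group. Section 3 states and discusses the results, and Section 4 concludes. The proofs are in Appendices A.1–A.4.

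## 2 METHODS

### 2.1 Circuit Ansatz

Let $G$ be a connected simple graph on $n\ge2$ qubits, and let $N=2^n$. The entangler $U_{\rm ent}$ is the product of CZ gates over all edges. The depth-$L$ circuit is

$$W(\theta)=U^{(L)}_{\rm loc}U_{\rm ent}\cdots U^{(1)}_{\rm loc}U_{\rm ent}U^{(0)}_{\rm loc},\qquad U^{(k)}_{\rm loc}=\bigotimes_v R_Y(\theta_{v,k}).$$

The chain and the ring correspond to open and periodic boundary conditions. Throughout, $c,C>0$ denote absolute constants that may change from line to line, and $\gamma$ is Euler's constant.

### 2.2 Two Measures: KL-Expressibility and the Hypothesis Set

Draw all angles in $\theta,\phi$ independently and uniformly from $[0,2\pi]$. Let $P_L$ be the density of $F=|\langle0|W(\phi)^\dagger W(\theta)|0\rangle|^2$. The KL-expressibility is

$$D(G,L)=\int_0^1P_L(F)\ln\frac{P_L(F)}{(N-1)(1-F)^{N-2}}\,dF .$$

For the second measure, fix any input encoding $x\mapsto\rho(x)$. Fix also any family of rules that turn the computational-basis distribution of $W(\theta)\rho(x)W(\theta)^\dagger$ into a prediction, such as thresholds of linear combinations of the $\langle Z_i\rangle$. The resulting functions of $x$ form the hypothesis set $\mathcal H_L$.

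### 2.3 Reduction to a Random Walk

Define the real antisymmetric Pauli strings

$$a_v=-iY_v,\qquad b_v=U_{\rm ent}a_vU_{\rm ent}=a_v\prod_{u\sim v}Z_u .$$

The $a_v$ generate a torus $\mathcal A$, and the $b_v$ generate a torus $\mathcal B$. The only anticommuting pairs of generators are $a_u,b_v$ with $u\sim v$. Let $\widetilde G$ be the graph on the generators with these pairs as edges.

Since $U_{\rm ent}^2=1$, the operator $W(\phi)^\dagger W(\theta)$ has, up to sign, the law of

$$g_L=g^{(2L+1)}\cdots g^{(1)}.$$

Here the factors are independent, and are uniform in $\mathcal A$ for odd indices and in $\mathcal B$ for even indices. Put

$$f_L=\sqrt N\,\langle0|g_L|0\rangle,\qquad\text{so that}\qquad F=f_L^2/N .$$

Let $H$ be the group generated by $\mathcal A$ and $\mathcal B$. Its Lie algebra $\mathfrak h$ has a basis $\mathcal O$ of Pauli strings, which is orthonormal for $\operatorname{tr}(x^Ty)/N$. Each string in $\mathcal O$ anticommutes with at least $\kappa\ge1$ others. The Ricci curvature of the bi-invariant metric therefore satisfies

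$$\operatorname{Ric}(x,x)=\tfrac14\sum_{P\in\mathcal O}|[P,x]|^2\ge\kappa|x|^2 .$$

By the theorems of Myers and Lichnerowicz, $H$ is compact and

$$\operatorname{diam}H\le\pi\sqrt{|\mathcal O|},\qquad \operatorname{Var}\Phi\le\kappa^{-1}\,\mathbb E|\nabla\Phi|^2 \tag{1}$$

for smooth $\Phi$ under Haar measure. The same holds for the subgroup generated by one component of $\widetilde G$.

The Kawada–Itô theorem [16] shows that $g_L$ converges in law to a Haar element of $H$. We write $f_\infty$ and $D(G,\infty)$ for the quantities defined by this element. Appendix A.1 shows that $D(G,L)\to D(G,\infty)$.

## 3 RESULTS AND DISCUSSION

### 3.1 The Plateau on Branched Graphs

Let $\zeta$ be a standard real Gaussian. The divergence of the law of $\zeta^2$ from the unit exponential law is

$$D_{\mathbb R}=\tfrac12(1+\gamma-\ln\pi)=0.2162\ldots$$

This is the cost of replacing a complex Gaussian amplitude by a real one. Write $W_1$ for the Wasserstein distance.

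**Theorem 1.** *If $G$ is connected and branched, then $W_1(f_\infty,\zeta)\le25\cdot2^{-n/2}$ and*

$$|D(G,\infty)-D_{\mathbb R}|\le Ce^{-cn}.$$

The theorem covers square lattices of size at least $2\times3$, heavy-hexagon lattices, and complete graphs with $n\ge4$. It also covers a chain of at least five qubits with one extra qubit attached to its third site. The proof is in Appendix A.2.

### 3.2 The Plateau on Chains and Rings

Let $B_a$ denote a $\operatorname{Beta}(a,a)$ variable. All factors in the products below are independent.

**Theorem 2.** *For the chain with $n\ge2$ and the ring with $n\ge3$, the limiting laws are those in Table 1. The listed expansions of $D(G,\infty)$ hold as $n\to\infty$.*

**Table 1. Saturation values of the $R_Y$ ansatz**

| Coupling graph | Limiting law | $D(G,\infty)$ |
|---|---|---|
| Chain | $F=\prod_{k=1}^{n}B_{k/2}$ | $D_{\mathbb R}+\frac12\ln\frac{n}{\ln n}+o(1)$ |
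| Odd ring | $F=B_{1/2}\prod_{k=1}^{n-1}B_k$ | $\frac14\ln n-\frac12\ln\ln n+O(1)$ |
| Even ring | $f_\infty=(f'+f'')/\sqrt2$ | $\frac12\ln n-\sqrt{(\ln n)/\pi}+O(\ln\ln n)$ |

*Note: $f'$ and $f''$ are independent copies of $f_\infty$ for the chain with $n-1$ qubits. They are symmetric about zero.*

The proof is in Appendix A.3. On these graphs the circuit is a free-fermion circuit, and for large $n$ this restriction costs more than the missing phases. Depth does not remove the difference between open and periodic boundary conditions. By Theorem 1, on the other hand, a single side branch can remove the divergence altogether.

The table also suggests why a six-qubit simulation would not reveal the effect. On an even ring it gives $\mathbb Ef_\infty^4=(n+7)/4$. At $n=6$ this equals $13/4$, close to the Gaussian value 3. This is consistent with the reported plateau of 0.2, although we have not evaluated the six-qubit integral numerically.

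### 3.3 The Remaining Graphs

Two vertices are *twins* if they have the same neighborhood.

**Proposition 3.** *Let $G'$ be obtained from a connected graph $G$ with $n\ge2$ by adding a twin of one vertex. Then $f_\infty(G')$ has the law of $(f'+f'')/\sqrt2$, where $f',f''$ are independent copies of $f_\infty(G)$.*

If a connected graph is not branched, merging its twins leaves a graph of maximum degree at most two, that is, a chain or a ring. Theorem 2 and Proposition 3 thus give the exact limiting fidelity law on every connected graph outside Theorem 1.

### 3.4 Saturation Depth

**Theorem 4.** *Let $G$ be the chain or the ring on $n\ge3$ qubits.*

*(a) For every encoding and every family of prediction rules, $\mathcal H_L$ is the same set for all $L\ge6n$.*

*(b) For all $L\ge1$, $D(G,L)\ge cn/\sqrt L-C$.*

*(c) For all $L\ge0$, $|D(G,L)-D(G,\infty)|\le Cn^Ce^{-cL/n^2}+C(3/4)^n$.*

The proof is in Appendix A.4. Define $L_\varepsilon$ as the least depth from which $|D(G,L)-D(G,\infty)|\le\varepsilon$ always holds.

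**Corollary 5.** *Fix $\varepsilon\in(0,1]$. For chains and rings with $n$ sufficiently large,*

$$c\,\frac{n^2}{\ln^2n}\le L_\varepsilon\le Cn^2\ln n .$$

*Proof.* Theorem 2 gives $D(G,\infty)=O(\ln n)$. Apply (b) for the lower bound and (c) for the upper bound. ∎

At depth $6n$ the VC dimension has reached its final value, as has every other function of the hypothesis set. The divergence at that depth is still at least of order $\sqrt n$, far above its logarithmic limit. The reason is that chosen angles move a fermionic mode ballistically, while random angles move it diffusively.

## 4 CONCLUSIONS

For the $R_Y$–CZ ansatz, real amplitudes account for the expressibility plateau on branched graphs, but not on long chains or rings. On chains and rings, the expressibility keeps improving long after the hypothesis set has stopped changing. In that range it reflects the distribution of the random parameters, and not the capacity of the model.

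Our bounds on the saturation depth differ by a factor of order $\ln^3n$, and we do not prove that Theorem 4(b) is sharp at intermediate depths. We also do not determine the saturation depth on branched graphs, or for the ansatz with both $R_Y$ and $R_Z$ rotations.

## A APPENDICES

### A.1 Entropy Estimates

Write $h$ for differential entropy and $\Lambda=\ln f^2$. Then $h(f^2)=h(\Lambda)+\mathbb E\Lambda$. Call $f$ *radial* if it has the law of $\rho\cos\vartheta$, with $\vartheta$ a uniform angle independent of $\rho>0$. The Gaussian $\zeta$ is radial, and $1-h(\zeta^2)=D_{\mathbb R}$.

**Lemma A1.** *For every $G$ and $0\le L\le\infty$, the variable $f=f_L$ is radial, $\mathbb Ef^2=1$, $\|\Lambda\|_2\le Cn$, and*

$$D(G,L)=1-h(f^2)+O\big((3/4)^n\big). \tag{2}$$

*Proof.* The law of $g_L$ is invariant under left multiplication by $\mathcal A$. Hence $f/\sqrt N$ has the law of $\langle\varphi|\chi\rangle$, where $\varphi$ is a product of independent uniform real qubit states and $\chi$ is an independent real unit vector. This gives $\mathbb Ef^2=1$. Conditioning on everything except one qubit of $\varphi$ gives radiality.

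Contract the qubits of $\varphi$ with $\chi$ one at a time. Each step multiplies the squared norm by at least $\frac12\cos^2\vartheta_k$, where $\vartheta_k$ is the uniform angle to the top eigenvector of the current reduced state of that qubit. Thus $F>0$ almost surely and $\|\ln F\|_2\le Cn$.

For $U,V$ independent of $\vartheta$,

$$\mathbb E(U\cos\vartheta+V\sin\vartheta)^4=\tfrac38\mathbb E(U^2+V^2)^2\le\tfrac38(\|U\|_4^2+\|V\|_4^2)^2 .$$

Induction on $n$ gives $\mathbb EF^2\le(3/8)^n$. By definition,

$$D=-h(f^2)+\ln\tfrac N{N-1}-(N-2)\,\mathbb E\ln(1-F). \tag{3}$$

Write $F=r^2\cos^2\vartheta$ with $r\le1$. Then $\mathbb E\sum_{k\ge2}F^k/k\le C\,\mathbb Er^4\le C\,\mathbb EF^2$. Expanding the logarithm in (3) proves (2). ∎

**Lemma A2.** *Let $f,f'$ be radial, with $\|\Lambda\|_2,\|\Lambda'\|_2\le M$ and $M\ge1$. Then*

$$|h(f^2)-h(f'^2)|\le CM\,W_1(\Lambda,\Lambda')^{1/8}.$$

*If also $\Pr(|f'|\le t)\le M\sqrt t$ for all $t>0$, the left side is at most $CM^2W_1(f,f')^{1/64}$.*

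*Proof.* The density of $\ln\cos^2\vartheta$ is $\pi^{-1}(e^{-y}-1)^{-1/2}$ on $y<0$. It lies in $L^{3/2}$, and a shift by $t$ changes it by at most $C\sqrt{|t|}$ in $L^1$. The densities $p,p'$ of $\Lambda,\Lambda'$ are mixtures of its translates, so they satisfy the same bounds.

Let $\eta=W_1(\Lambda,\Lambda')$. Convolving both densities with the uniform density on $[0,t]$ gives $\|p-p'\|_1\le C\sqrt t+2\eta/t$. Hence $\delta:=\|p-p'\|_1\le C\eta^{1/3}$. Now use

$$|p\ln p-p'\ln p'|\le C|p-p'|^{3/4}+C|p-p'|(p+p')^{1/4}.$$

By Hölder's inequality with weight $1+|y|$, followed by Cauchy–Schwarz, the first term integrates to at most $C(M\sqrt\delta)^{3/4}$. By Cauchy–Schwarz and the $L^{3/2}$ bound, the second integrates to at most $C\sqrt\delta$. Since $|\mathbb E\Lambda-\mathbb E\Lambda'|\le\eta\le2M$, the first claim follows.

For the second claim, couple the variables so that $\mathbb E|f-f'|=\epsilon=W_1(f,f')$. We may assume $\epsilon\le1$. The event that $|f'|\le2\sqrt\epsilon$ or $|f-f'|>\sqrt\epsilon$ has probability at most $3M\epsilon^{1/4}$. Outside it, $|\Lambda-\Lambda'|\le2|f-f'|/\sqrt\epsilon$. Cauchy–Schwarz on the event gives $\eta\le CM^{3/2}\epsilon^{1/8}$. ∎

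For fixed $G$, weak convergence and the bound on $\|\Lambda\|_2$ give $W_1(\Lambda_L,\Lambda_\infty)\to0$. Also, $|\ln(1-F)|\le|\ln\sin^2\vartheta|$ gives uniform integrability in (3). Hence $D(G,L)\to D(G,\infty)$.

### A.2 Branched Graphs and Twins

We use the following result [9, Theorems 3.3 and 3.7].

**Orbit theorem.** *Let $\mathcal G$ be a connected graph, and let $\omega$ be its adjacency form on $\mathbb F_2^{\mathcal G}$. Let $q$ be the quadratic form with polarization $\omega$ that equals 1 on the vertices. Suppose that $\mathcal G$ has a connected induced subgraph on six vertices which contains an induced $K_{1,3}$ and on which $\omega$ is nondegenerate. Then the orbit of any vertex under the maps $x\mapsto x+\omega(x,v)v$, $v\in\mathcal G$, is $\{x\notin\operatorname{rad}\omega:q(x)=1\}$.*

In the terminology of [9], Theorem 3.7 there shows that the six-vertex subgraph is equivalent to $E_6$, so that Theorem 3.3 applies.

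*Proof of Theorem 1.* **The Lie algebra.** Let $v$ have neighbors $x,y,z$ with distinct neighborhoods. Choose vertices $u,w$ such that adjacency to $u$ and $w$ distinguishes $x,y,z$. Three distinct points of $\mathbb F_2^2$ are affinely independent. The adjacency matrix between $\{a_v,a_u,a_w\}$ and $\{b_x,b_y,b_z\}$ is therefore invertible over $\mathbb F_2$. The orbit theorem thus applies to the component $\mathcal G$ of $\widetilde G$ that contains $a_v$.

Let $\mathcal P$ be the group of strings generated by $\mathcal G$, taken modulo signs. On $\mathcal P$, the form $\omega$ records anticommutation, and $q(P)=1$ means $P^2=-1$. The subgroup $H_1\subseteq H$ generated by $\mathcal G$ therefore has the Lie algebra basis

$$\mathcal O_1=\{P\in\mathcal P:\ P^2=-1,\ P\text{ anticommutes with some element of }\mathcal P\}.$$

Put $\Sigma=\sum_{P\in\mathcal P}(-1)^{q(P)}$. Since $\omega$ has rank at least six, $\Sigma^2\le|\mathcal P||\operatorname{rad}\omega|\le|\mathcal P|^2/64$. For $Q\in\mathcal O_1$, the number of strings in $\mathcal O_1$ that anticommute with $Q$ is

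$$\tfrac14\sum_{P\in\mathcal P}\big(1-(-1)^{q(P)}\big)\big(1-(-1)^{\omega(P,Q)}\big)=\tfrac14(|\mathcal P|-2\Sigma).$$

Hence, for the group $H_1$,

$$|\mathcal O_1|\ge\kappa\ge\tfrac3{16}|\mathcal P|. \tag{4}$$

**An averaging identity.** A Haar element of $H$ can be written as $g_1g_2$. Here $g_1$ is Haar in $H_1$, and the independent factor $g_2$ is generated by the remaining generators, if any, which commute with $\mathcal P$. Fix $g_2$ and put $\psi=g_1g_2|0\rangle$. We claim that

$$\sum_{P\in\mathcal P}P|\psi\rangle\langle\psi|P^T=\frac{|\mathcal P|}N\,I. \tag{5}$$

The component $\mathcal G$ contains $a_j$ or $b_j$ for every qubit $j$. Thus $P|0\rangle$ runs evenly over the computational basis, and (5) holds for $\psi=|0\rangle$. Averaging over $\mathcal P$ is the orthogonal projection onto its commutant. This projection is unchanged when its argument is conjugated by $g_1$, and it commutes with conjugation by $g_2$. This proves (5).

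**Normal approximation.** Regard $f=\sqrt N\langle0|\psi\rangle$ as a function of $g_1$, and let $\partial_P$ be the derivative along $e^{tP}g_1$. The group $H_1$ contains a representative of each element of $\mathcal P$, so (5) gives $\mathbb Ef^2=1$. Since $P^2=-1$, the Laplacian satisfies $\Delta f=-|\mathcal O_1|f$. Moreover,

$$\Gamma:=|\nabla f|^2=N\langle\psi|M|\psi\rangle,\qquad M=\sum_{P\in\mathcal O_1}P^T|0\rangle\langle0|P,\qquad 0\le M\le\frac{|\mathcal P|}N .$$

Integration by parts gives $\mathbb E\Gamma=|\mathcal O_1|$. From $\partial_P\Gamma=2N\langle M\psi|P\psi\rangle$ and (5), we get

$$|\nabla\Gamma|^2\le4N|\mathcal P|\,\|M\psi\|^2\le4|\mathcal P|^3/N.$$

By (1) and (4), $\operatorname{Var}(\Gamma/|\mathcal O_1|)\le4(16/3)^3/N$.

Integration by parts also gives $\mathbb E[fu(f)]=\mathbb E[u'(f)\Gamma]/|\mathcal O_1|$. Stein's inequality [17] now yields

$$W_1(f,\zeta)\le\sup_{|u'|\le1}\big|\mathbb E[u'(f)-fu(f)]\big|\le\mathbb E\big|1-\Gamma/|\mathcal O_1|\big|\le25/\sqrt N .$$

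Averaging over $g_2$ preserves this bound. Lemmas A1 and A2, with $f'=\zeta$, finish the proof. ∎

*Proof of Proposition 3.* Let $v'$ be the new twin of $v$. The operator $z=Y_vY_{v'}$ commutes with all generators. On each eigenspace $z=\pm1$, the operators $Y_v$ and $Z_vZ_{v'}$ act as the Pauli $Y$ and $Z$ of one qubit. The initial state has weight $\frac12$ in each eigenspace, and restricts there to $|0\rangle$.

The old generators act identically on the two eigenspaces, while $a_{v'}=za_v$ and $b_{v'}=zb_v$ act with opposite signs. The new Lie algebra is thus a subalgebra of $\mathfrak h\oplus\mathfrak h$ containing the diagonal, $(a_v,0)$ and $(b_v,0)$.

The elements $x$ for which $(x,0)$ belongs to this subalgebra form an ideal of $\mathfrak h$. For anticommuting generators, $[Q,[Q,P]]=-4P$. The ideal therefore contains the components of $a_v$ and $b_v$ in $\widetilde G$, and so equals $\mathfrak h$. The new group is $H\times H$, and the overlap is the mean of two independent overlaps. ∎

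### A.3 Chains and Rings

**A.3.1 Majorana form.** Consider a ring of $m$ qubits, numbered $0,\ldots,m-1$. For the ring itself, $m=n$. For the chain, take $m=n+1$, keep qubit 0 in $|0\rangle$, and delete the generators $a_0,b_0$.

The operator $\Pi=\prod_jY_j$ commutes with all generators. Work in a sector $\Pi=\sigma\in\{\pm1\}$. For $0\le j<m$, define the Majorana operators

$$\alpha_j=Y_0\cdots Y_{j-1}X_j,\qquad\beta_{j-1}=Y_0\cdots Y_{j-1}Z_j .$$

Extend them by $\alpha_{j+m}=-\sigma\alpha_j$ and $\beta_{j+m}=-\sigma\beta_j$. Direct multiplication shows that, on the sector,

$$a_j=\alpha_j\beta_{j-1},\qquad b_j=\beta_j\alpha_{j-1},\qquad Q_j:=Z_jZ_{j+1}=-i\alpha_j\beta_j .$$

Set $(\xi_j,\xi'_j)=(\alpha_j,\beta_j)$ for even $j$, and $(\xi_j,\xi_j')=(\beta_j,\alpha_j)$ for odd $j$. The generators become $\xi_j\xi_{j-1}$ and $\xi'_j\xi'_{j-1}$. The tori $\mathcal A$ and $\mathcal B$ form a brickwork of plane rotations on the following strands:

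- The chain has two open strands, $\xi_0,\ldots,\xi_n$ and $\xi'_0,\ldots,\xi'_n$.
- The even ring has two closed strands of $m$ modes. The sign of the closing bond depends on $\sigma$.
- The odd ring has one closed strand of $2m$ modes, because $\xi_{j+m}=-\sigma\xi'_j$.

The state $\Omega_\sigma=(1+\sigma\Pi)|0\rangle/\sqrt2$ has all $Q_j=1$. It is therefore the Fock vacuum for the pairs $(\xi_j,\xi'_j)$. For $g\in H$,

$$\langle0|g|0\rangle=\tfrac12(w_++w_-),\qquad w_\sigma=\langle\Omega_\sigma|g|\Omega_\sigma\rangle .$$

On the chain, $Z_0$ commutes with $H$ and exchanges the $\Omega_\pm$, so $w_-=w_+$. On the odd ring, $\Pi$ is imaginary and $g$ is real, so $w_-=\overline{w_+}$.

**A.3.2 Limiting laws.** *Chain.* Each strand generates $\operatorname{Spin}(m)$. The vacuum satisfies $\xi'_j\xi'_k\Omega_\sigma=\pm\xi_j\xi_k\Omega_\sigma$. Rotations of the second strand can thus be transferred, one at a time, to the first strand and absorbed into its Haar element $g_1$.

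Nonempty products of distinct $\xi_j$ have zero vacuum expectation. Hence $w_\sigma$ has the law of the scalar coefficient of $g_1$ in the Clifford algebra. If the image $R\in SO(m)$ of $g_1$ has rotation angles $\phi_k$, this coefficient is $\pm\prod_k\cos(\phi_k/2)$. Therefore $F=\det\frac{1+R}2$ with $R$ Haar.

We recall how this determinant factors. Write $R$ in blocks of sizes $m-1$ and 1, let $r=R_{22}$, and put $R'=R_{11}-R_{12}R_{21}/(1+r)$. Then $\det(1+R)=(1+r)\det(1+R')$. For $t=-R_{21}x/(1+r)$ we have $R(x,t)=(R'x,-t)$, so $R'$ is orthogonal. Its determinant is 1, since $\det(1+R')\ne0$ almost surely.

Left invariance shows that $R'$ is Haar in $SO(m-1)$ and independent of $r$. Since $(1+r)/2$ has the law of $B_{(m-1)/2}$, induction gives the first row of Table 1.

*Even ring.* On the two sectors, the first strand generates a subalgebra of $\mathfrak{so}(m)\oplus\mathfrak{so}(m)$. It contains the diagonal and $(x,-x)$, where $x=\xi_0\xi_{m-1}$. The ideal argument in Proposition 3 shows that it is the whole direct sum. Thus $w_+$ and $w_-$ are independent, and each has the law of the overlap on a chain with $n-1$ qubits.

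*Odd ring.* The group acts on one sector as $\operatorname{Spin}(2m)$. It contains $e^{itQ_0}$, so $w_+$ has a uniform phase independent of its modulus.

To find $|w_+|^2$, measure the $Q_j$ successively on $g\Omega_+$. When $k+1$ pairs remain, the expectation of the next $Q_j$ is a coordinate of a uniform point on $S^{2k}$. The outcome $+1$ thus has probability $B_k$. The conditional state is Gaussian. By invariance under $\operatorname{Spin}(2k)$, it is again Haar distributed and independent of this probability. Parity fixes the last outcome. Hence $F=(\operatorname{Re}w_+)^2$ has the law of $B_{1/2}\prod_{k<n}B_k$.

In all three cases,

$$\Pr(|f_\infty|\le t)\le Cn^C\sqrt t. \tag{6}$$

To see this on the chain and the odd ring, use the factor $B_{1/2}$ as $\cos^2\vartheta$. The bound $\mathbb E(2B_a)^{-1/4}\le1+C/a$ for $a\ge1$ gives $\mathbb E\rho^{-1/2}\le Cn^C$. For fixed $\rho$ and any real $s$, we have $\Pr(|\rho\cos\vartheta-s|\le t)\le C\sqrt{t/\rho}$. This proves (6), and conditioning on $f''$ proves it for the even ring.

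**A.3.3 Asymptotics.** Let $\Psi$ be the digamma function. The Beta integral and Stirling's formula give, as $a\to\infty$,

$$\mathbb E\ln(2B_a)=-\tfrac12\big[\Psi(a+\tfrac12)-\Psi(a)\big]=-\tfrac1{4a}+O(a^{-2}),$$

$$\operatorname{Var}\ln B_a=\tfrac1{2a}+O(a^{-2}),\qquad h(\ln B_a)=\tfrac12\ln\tfrac{\pi e}a+o(1).$$

For the chain, $\Lambda=\sum_{k\le n}\ln(2B_{k/2})$, and its mean telescopes:

$$-\mathbb E\Lambda=\tfrac12\big[\Psi(\tfrac{n+1}2)-\Psi(\tfrac12)\big]=\tfrac12(\ln2n+\gamma)+o(1).$$

The Gaussian upper bound on entropy and the entropy power inequality agree asymptotically. They give $h(\Lambda)=\frac12\ln(2\pi e\ln n)+o(1)$. Substitution in (2) proves the first expansion.

For the odd ring, the same calculation gives $-\mathbb E\Lambda=\frac14\ln n+O(1)$ and $h(\Lambda)=\frac12\ln\ln n+O(1)$.

For the even ring, let $\Lambda',\Lambda''$ correspond to $f',f''$, and put $\Xi=\Lambda'-\Lambda''$. Averaging over the relative sign of $f'$ and $f''$ gives

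$$\mathbb E\Lambda=\mathbb E\Lambda'+\tfrac12\mathbb E|\Xi|+\mathbb E\ln(1-e^{-|\Xi|})-\ln2 .$$

The third term is $O(1)$ by Hölder's inequality, since the density of $\Xi$ is bounded in $L^{3/2}$.

The variable $\Xi$ is a sum of independent centered terms, with total variance $2\ln n+O(1)$ and third absolute moments $O(k^{-3/2})$. The Wasserstein form of the Berry–Esseen theorem [17] gives $\mathbb E|\Xi|=2\sqrt{(\ln n)/\pi}+O(1)$.

Finally, radiality bounds $h(\Lambda)$ below by a constant. Equation (6) and $\mathbb Ef^2=1$ give $\|\Lambda\|_2=O(\ln n)$, so $h(\Lambda)=O(\ln\ln n)$. Equation (2) completes the proof of Theorem 2. ∎

### A.4 Saturation Depth

**A.4.1 Proof of Theorem 4(a).** The circuit $W(\theta)$ is $U_{\rm ent}^L$ times an arbitrary alternating product of $L+1$ elements of $\mathcal A$ and $\mathcal B$. Since $U_{\rm ent}$ is diagonal, it does not affect the measurement. It suffices to show that $6n$ alternating layers cover $H$.

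Givens elimination writes any element of $\operatorname{Spin}(k)$ with at most $2k$ brickwork layers on an open strand of $k$ modes. This settles the chain, where the two strands are treated in parallel, and the odd ring.

On the even ring, each strand must realize an arbitrary pair $(g_+,g_-)\in\operatorname{Spin}(m)^2$ on the two sectors. The open strand $\xi_0,\ldots,\xi_{m-1}$ realizes every diagonal pair. Let $t$ belong to the maximal torus that rotates the planes $(j,j+m/2)$, $0\le j<m/2$. The shifted open strand $\xi_{m/2},\ldots,\xi_{3m/2-1}$ realizes $(t,t^{-1})$, because $\xi_{j+m}=-\sigma\xi_j$.

Choose $u$ and $t$ with $g_+^{-1}g_-=ut^{-2}u^{-1}$. Then

$$(g_+,g_-)=(g_+ut^{-1},\,g_+ut^{-1})\,(t,t^{-1})\,(u^{-1},u^{-1}),$$

which takes at most $6n$ layers. ∎

**A.4.2 The second-moment walk.** Conjugate a Pauli string $P$ by a uniform rotation with generator $a$, and average the tensor square of the result. If $P$ commutes with $a$, the average is $P\otimes P$. Otherwise it is $\frac12(P\otimes P+Pa\otimes Pa)$.

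This defines a Markov chain on strings modulo sign. Its one-layer matrices $T_{\mathcal A}$ and $T_{\mathcal B}$ average over classes of strings, so they are orthogonal projections in $\ell^2$.

On Majorana bilinears, each gate exchanges its two modes with probability $\frac12$. After $t$ layers, a single label lifted to $\mathbb Z$ is displaced by

$$\pm\tfrac12+\epsilon_1+\cdots+\epsilon_{t-1}+\tfrac12\epsilon_t, \tag{7}$$

where the first sign is fixed and the $\epsilon_i$ are independent fair signs. On an open strand, this walk is folded at the ends. In either case, the mean squared displacement is at most $t$.

**A.4.3 Proof of Theorem 4(b).** Let $p$ be the output distribution of $g_L|0\rangle$, and let $u$ be uniform on $n$-bit strings. Invariance under $\mathcal A$ shows that all $p(s)$ have the same law. Hence $-\mathbb E\Lambda=\mathbb E\,\mathrm{KL}(u\|p)$.

For $|x_j|\le\frac12$, put $\Theta=\prod_{j=0}^{m-1}(1+x_jQ_j)$. Each $Q_j$ is a fair sign under $u$, so Jensen's inequality gives

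$$\mathrm{KL}(u\|p)\ge\mathbb E_u\ln\Theta-\ln\mathbb E_p\Theta\ge-|x|^2-\ln\mathbb E_p\Theta. \tag{8}$$

Since $\Theta$ commutes with $\Pi$, the quantity $\mathbb E_p\Theta$ is the mean of its expectations $\langle\Theta\rangle_\sigma$ in the two Gaussian states $g_L\Omega_\sigma$. Let $\mathsf C_\sigma$ be their orthogonal covariance matrices, and let $\mu^\sigma_j=\langle Q_j\rangle_\sigma$. Wick's theorem [18] gives

$$\langle\Theta\rangle_\sigma^2=\det(1-J_x\mathsf C_\sigma),\qquad J_x=\bigoplus_jx_j\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

Every real matrix satisfies $|\det(1+M)|\le\exp(\operatorname{tr}M+\frac12\|M\|_F^2)$. This follows by applying $y\le e^{y-1}$ to the eigenvalues of $(1+M)^T(1+M)$. Hence

$$\langle\Theta\rangle_\sigma\le\exp\big(x\cdot\mu^\sigma+\tfrac12|x|^2\big).$$

Set $\mu=(\mu^++\mu^-)/2$, $\delta=(\mu^+-\mu^-)/2$ and $x=-\mu/4$. Then (8) yields

$$\mathrm{KL}(u\|p)\ge\tfrac5{32}|\mu|^2-\tfrac14|\mu\cdot\delta|\ge\tfrac18|\mu|^2-\tfrac12|\delta|^2. \tag{9}$$

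*The term $\mu$.* Let $\mathbf q$ be the indicator of the $m$ strings $Q_j$. Each of them has expectation 1 in $|0\rangle$, so

$$\mathbb E|\mu|^2\ge\langle\mathbf q,\,T_{\mathcal A}T_{\mathcal B}\cdots T_{\mathcal A}\,\mathbf q\rangle=\|\nu\|_2^2 .$$

Here $\nu$ is obtained from $\mathbf q$ by the first $L+1$ layers. The equality holds because the product is a palindrome of projections.

The measure $\nu$ has mass $m$ and is supported on strings $\xi_y\xi'_z$. By (7) and Chebyshev's inequality, at least half of its mass has $|y-z|\le\sqrt{8(L+1)}$. There are at most $Cm\sqrt L$ such strings. Cauchy–Schwarz gives $\mathbb E|\mu|^2\ge cn/\sqrt L$.

*The term $\delta$.* On the chain and the odd ring, the symmetries exchanging the sectors give $\delta=0$. On the even ring, the vacuum expectations of $\xi_y\xi'_z$ in the two sectors differ only if $y-z$ is an odd multiple of $m$. Thus $\mathbb E\delta_j^2\le\Pr(y-z\in m\mathbb Z\setminus\{0\})$, where both labels start at $j$.

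The labels move independently, since they lie on different strands. By (7), $y-z$ is a shift by $\pm1$ of a symmetric unimodal variable on $\mathbb Z$. For $k\ge1$, the mass of that variable at either of the points $km\pm1$ is at most its average on $\{(k-1)m+1,\ldots,km-1\}$. The same holds on the negative side. Summing gives $\mathbb E\delta_j^2\le1/(m-1)$, so $\mathbb E|\delta|^2\le2$.

Equation (9) now gives $-\mathbb E\Lambda\ge cn/\sqrt L-1$. Gibbs' inequality against the density of $\zeta^2$ gives $h(f^2)\le\frac12\mathbb E\Lambda+C$. Equation (2) proves (b). ∎

**A.4.4 Proof of Theorem 4(c).** Let $u:\mathbb R\to\mathbb R$ be smooth and 1-Lipschitz. For $g,k\in H$, define

$$\Phi(g)=u\big(\sqrt N\langle0|g|0\rangle\big),\qquad\bar\Phi(k)=\mathbb E\,\Phi(g_Lk).$$

Then $\bar\Phi(1)=\mathbb Eu(f_L)$, and the Haar mean of $\bar\Phi$ is $\mathbb Eu(f_\infty)$. It suffices to bound the gradient of $\bar\Phi$.

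*Transporting a derivative.* Fix $P\in\mathcal O$ and set $x_0=P$. To obtain $x_i$ from $x_{i-1}$, delete the component in the Lie algebra of the $i$th torus, and then conjugate by $g^{(i)}$.

After averaging over layers $i,i+1,\ldots$, the test function is invariant under left multiplication by the $i$th torus. The deleted component thus contributes nothing to the derivative. By induction,

$$\partial_P\bar\Phi(k)=\mathbb E\big\langle x_{2L+1},\nabla\Phi(g_Lk)\big\rangle .$$

The last layer gives every computational-basis amplitude mean square $1/N$. Hence

$$\mathbb E|\nabla\Phi(g_Lk)|^2\le N\sum_{Q\in\mathcal O}\mathbb E\langle0|Qg_Lk|0\rangle^2=|\mathcal O| .$$

Let $K_{\mathcal A}$ be $T_{\mathcal A}$ on $\ell^2(\mathcal O)$ with the coordinates $a_v$ set to zero, and define $K_{\mathcal B}$ in the same way. Both are orthogonal projections. The second-moment rule gives

$$\mathbb E|x_{2L+1}|^2=\|K_{\mathcal A}K_{\mathcal B}\cdots K_{\mathcal A}\mathbf 1_P\|_1\le|\mathcal O|^{1/2}\,\|K_{\mathcal B}K_{\mathcal A}\|^L. \tag{10}$$

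*Contraction.* Call two strings adjacent if one is, up to sign, the product of the other with a generator that anticommutes with it. For $v\in\ell^2(\mathcal O)$, let $\mathcal E(v)$ be the sum of $v(P)^2$ over generators, plus the sum of $(v(P)-v(P'))^2$ over adjacent pairs.

Suppose $v=K_{\mathcal A}v$. Then only the terms belonging to $\mathcal B$ contribute to $\mathcal E(v)$. The classes of $T_{\mathcal B}$ have at most four elements, so

$$\|v\|^2-\|K_{\mathcal B}v\|^2\ge\tfrac14\mathcal E(v).$$

The set $\mathcal O$ consists of the bilinears $\xi_y\xi_z$ and $\xi'_y\xi'_z$ with $z-y$ positive and smaller than the strand length. On the chain, both labels lie in $\{0,\ldots,n\}$. For each starting mode $y$, the strings $\xi_y\xi_{y+1},\xi_y\xi_{y+2},\ldots$ form a path of length less than $2m$ that begins at a generator. The same holds for $\xi'$.

These paths cover $\mathcal O$, and each string lies on at most two of them. Cauchy–Schwarz along each path gives $\|v\|^2\le8m^2\mathcal E(v)$. Therefore

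$$\|K_{\mathcal B}K_{\mathcal A}\|^2\le1-\frac1{32m^2}.$$

Combine this with (10), the gradient estimate, the diameter bound (1), and $|\mathcal O|\le2m^2$. We obtain

$$W_1(f_L,f_\infty)\le Cn^4e^{-cL/n^2}.$$

By (6), Lemma A2 applies with $f'=f_\infty$ and $M=Cn^C$. Equation (2) then proves (c). ∎
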